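# Egalitarian colocation with many types: tight approximation bounds for positive semidefinite side effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks that share a machine slow each other down. In the side-effects model of Pascual and Rzadca, each task has a size and one of $T$ types, and a nonnegative matrix $\alpha$ with unit diagonal gives the impact of each type on each other type. The goal is to allocate the tasks to $m$ machines so that the largest cost of a task is minimal. For unbounded $T$ and arbitrary $\alpha$, this problem is known to be hard to approximate.

We determine its approximability, for many machines and for every fixed $m\ge3$, when $\alpha+\alpha^\top$ is positive semidefinite. This condition says that any two mixtures of types are compatible. If $\alpha+\alpha^\top$ has rank $d\le T$, we give a polynomial-time $O(\log d)$-approximation for $m>\log_4 d$, and an $O(m\,d^{1/(2m)})$-approximation for every $m$. We prove that ratio $c\log T$ is NP-hard for some $c>0$, even if $m\ge T^2$. For every fixed $m\ge3$, ratio $T^{1/(2m)-\varepsilon}$ is NP-hard.

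We also prove a dichotomy for classes of symmetric matrices with positive entries that are closed under Kronecker products. On instances with $m\ge\log T$, such a class has an $O(\log T)$-approximation if all its matrices are positive semidefinite. Otherwise, it is NP-hard to approximate within some power of $T$.

## 1 Introduction

A data center runs many services on each machine. The performance of a service depends on the load of its neighbors and on their kind: two memory-bound tasks disturb each other more than a memory-bound task and a CPU-bound one. A resource manager should exploit such differences, and it may have thousands of kinds of tasks to tell apart.

Pascual and Rzadca [1,2] model this by giving each task a *type*. The cost of a task is the load of its machine, with each type weighted by a coefficient. Minimizing the largest cost is the problem MSE, which extends $P||C_{\max}$. They give an approximation scheme for a constant number $T$ of types and constant coefficients, and a $2Tm/(m-T)$-approximation for $m>T$. For unbounded $T$, they exclude every constant ratio unless P = NP. For two types, they observe a tipping point: when the coefficient is at most 1, the types are *compatible*, and sharing machines is beneficial.

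These results leave open which side effects can be handled when there are many types. We show that the tipping point, suitably generalized, gives an answer. Compatibility must be required between any two *mixtures* of types. We call such matrices *fully compatible*. They are exactly the matrices whose symmetric part is positive semidefinite (PSD). They include every model in which the coefficient of two types is the inner product of their resource usage vectors. The rank $d$ is then at most the number of resources, however many types there are.

We obtain the following results.

1. For fully compatible matrices and fixed $m\ge3$, MSE is NP-hard to approximate within $T^{1/(2m)-\varepsilon}$ (Section 3.1).
2. For fully compatible matrices, it is NP-hard to approximate within $c\log T$, even when $m\ge T^2$ (Section 3.2). This is the main technical result.
3. One combinatorial algorithm matches both bounds. On fully compatible matrices, its ratio is at most $4m\,d^{1/(2m)}+8$, and at most $4\log d+16$ when $m>\log_4d$ (Section 4). For many machines, the previous guarantee was linear in $T$.
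4. Among classes of symmetric, entrywise positive matrices closed under Kronecker products, full compatibility is the exact boundary between logarithmic and polynomial approximability for $m\ge\log T$, unless P = NP (Section 5).

## 2 Side Effects and Compatibility: The Model

We allocate a set $J$ of $n$ tasks to $m$ identical machines. Task $i$ has a positive integer size $p_i$ and a type $t_i\in[T]=\{1,\dots,T\}$. The input includes rational coefficients $\alpha_{s,t}\ge0$, normalized as in [2] by $\alpha_{t,t}=1$. The cost of task $i$ is
$$c_i=\sum_{j\text{ on the machine of }i}p_j\,\alpha_{t_j,t_i},$$
where the sum includes $j=i$. The cost of an allocation is $\max_i c_i$, and MSE asks for an allocation of minimum cost $OPT$.

We write $p(U)=\sum_{i\in U}p_i$ and $W=p(J)$. Note that $OPT\ge p_{\max}\ge1$. We assume $m\le n$, as otherwise each task gets its own machine. Logarithms are binary unless indicated.

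Let $\bar\alpha=(\alpha+\alpha^\top)/2$. A *mixture* is a nonzero vector $x\in\mathbb R_{\ge0}^T$ of loads. If we treat mixtures $x,y$ as two new types and normalize them, the coefficient between them is
$$\frac{x^\top\bar\alpha\,y}{\sqrt{(x^\top\bar\alpha\,x)(y^\top\bar\alpha\,y)}}.$$
We call $\alpha$ *fully compatible* if this number is at most 1 for all mixtures $x,y$.

**Proposition 1.** *A coefficient matrix $\alpha$ is fully compatible if and only if $\bar\alpha$ is PSD.*

*Proof.* If $\bar\alpha$ is PSD, apply Cauchy–Schwarz. Conversely, write a real vector as $z=x-y$ with $x,y\ge0$. Full compatibility gives
$$z^\top\bar\alpha z\ge\Big(\sqrt{x^\top\bar\alpha x}-\sqrt{y^\top\bar\alpha y}\Big)^2\ge0.\qquad\square$$

We denote the rank of $\bar\alpha$ by $d$. We call $\alpha$ a *resource matrix* if $\alpha_{s,t}=\langle u_s,u_t\rangle$ for nonnegative unit vectors $u_t$. Resource matrices are symmetric and fully compatible.

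## 3 Hardness of MSE for Fully Compatible Types

Both reductions of this section use groups of types of very different cardinalities. A large group can have a strong impact on a small one even though the matrix is PSD.

Let $Q$ be a rational Gram matrix of nonnegative vectors, with $Q_{uu}\le1$ for every index $u$. A symmetric, nonnegative, diagonally dominant matrix is a Gram matrix of nonnegative vectors: it is a nonnegative combination of the matrices $(e_u+e_v)(e_u+e_v)^\top$ and $e_ue_u^\top$. This property is preserved by nonnegative combinations and by repeating indices.

Given positive integers $\kappa_u$, replace each index $u$ by a *cloud* of $\kappa_u^2$ types. For distinct types $s,t$ in clouds $u,v$ (possibly $u=v$), put
$$\alpha_{s,t}=\frac{Q_{uv}}{\kappa_u\kappa_v}.$$
With unit diagonal, $\alpha$ is a resource matrix. To see this, give each type of cloud $u$ the vector of $u$ divided by $\kappa_u$, and extend it to unit length by a private coordinate.

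All tasks will have size 1. For a machine holding $x_v\kappa_v^2$ tasks from each cloud $v$, define
$$\Gamma_u=\sum_vQ_{uv}\,\frac{\kappa_v}{\kappa_u}\,x_v.\tag{1}$$
If the machine holds $n_s\ge1$ tasks of a type $s$ from cloud $u$, each has cost $\Gamma_u+n_s(1-Q_{uu}/\kappa_u^2)$. This cost is at least $\Gamma_u$, and at most $\Gamma_u+1$ when $n_s=1$. It is also at least $n_s$. Thus an allocation of cost $R$ has $x_v\le R$ on every machine.

### 3.1 A fixed number of machines

**Proposition 2.** *For fixed $m\ge3$ and $0<\varepsilon<1/(2m)$, MSE is NP-hard to approximate within $T^{1/(2m)-\varepsilon}$, even for unit tasks and resource matrices.*

*Proof.* Deciding 3-colorability of a graph $G$ of maximum degree 4 is NP-complete [3]. We may assume that $G$ contains no $K_5$. By Brooks' theorem, a proper 4-coloring can then be found in polynomial time [4].

Add $m-3$ vertices, each adjacent to all other vertices. The resulting graph $H$ is $m$-colorable if and only if $G$ is 3-colorable. We know a proper coloring $\ell:V(H)\to\{0,\dots,m\}$.

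Let $H$ have $h>2m$ vertices and adjacency matrix $A$. Put $b=\lceil1/\varepsilon\rceil$, $Q=I+A/h$ and $\kappa_v=h^{b\ell(v)}$. Create one task of each type. Then $T\le h^{2mb+1}$.

If $H$ is $m$-colorable, allocate whole clouds by color. Then $\Gamma_u=1$ on the machine of each cloud $u$, so $OPT\le2$.

Otherwise, take any allocation. Color each vertex by a machine holding at least a $1/m$ fraction of its cloud. Some adjacent vertices $u,v$ get the same color, say with $\ell(u)<\ell(v)$. On that machine, $\Gamma_u\ge h^{b-1}/m$.

Since $T^{1/(2m)-\varepsilon}\le h^{b-2}<h^{b-1}/(2m)$, such an approximation distinguishes the two cases. $\square$

### 3.2 Many machines

One extra machine destroys the gap of Proposition 2. We now build a gap that survives when machines far outnumber types. There will be $\Theta(\log T)$ levels of clouds. In a yes-instance, every machine serves its share of all levels at constant cost. In a no-instance, a machine of cost $R$ serves only $O(R)$ such shares.

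We use two published results.

- **(F1)** For some $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic [5,6].
- **(F2)** For every $\eta>0$ there is $\Delta$ such that, for all large $N$, one can construct in polynomial time a $\Delta$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $\eta\Delta$ [7, Theorem 1.3].

**Proposition 3.** *There is a constant $c>0$ such that MSE is NP-hard to approximate within $c\log T$, even for unit tasks, resource matrices and $m\ge T^2$.*

*Proof.* Let $G$ be an instance of (F1) with $N$ vertices, where $N$ is large. Put $\eta=\varepsilon_0/30$.

*The graph.* Define $H$ on $V=V(G)\times\mathbb Z_3$. Join $(v,a)$ to $(v,a')$ for $a\ne a'$, and join $(u,a)$ to $(v,a)$ for $uv\in E(G)$. This graph is 7-regular.

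In the yes-case, a proper coloring $\chi$ of $G$ partitions $V$ into three independent sets
$$I_a=\{(v,\chi(v)+a):v\in V(G)\},\qquad a\in\mathbb Z_3.$$
In the no-case, an independent set of size $N-r$ gives a 3-coloring of $G$ with at most $5r$ monochromatic edges. Hence $r\ge\varepsilon_0N/2$, that is,
$$\text{every independent set of }H\text{ has at most }(1/3-5\eta)|V|\text{ vertices.}\tag{2}$$

*The instance.* Let $L=\lceil\log N\rceil$, and let $k$ be the least integer with $(1+2\eta)^k>2L$. Construct the expander of (F2) on $V(G)$. It has $\omega=N\Delta^{k-1}$ walks of $k$ vertices. Let $\Omega$ consist of these walks with an arbitrary element of $\mathbb Z_3$ attached to each position. We write its members as $w=(w_1,\dots,w_k)$ with $w_i\in V$. Then $|\Omega|=3^k\omega$.

Define a matrix $P$ on $[L]\times V$. It has unit diagonal, entries
$$P_{(\ell,u),(\ell',v)}=\frac{2^{-|\ell-\ell'|}}{14}\qquad\text{for }\ell\ne\ell'\text{ and }uv\in E(H),$$
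and zeros elsewhere. Since $H$ is 7-regular, $P$ is diagonally dominant. Apply the cloud construction on the index set $[L]\times\Omega$, with
$$Q_{(\ell,w),(\ell',w')}=\frac{N}{k\omega}\sum_{i=1}^kP_{(\ell,w_i),(\ell',w'_i)},\qquad\kappa_{(\ell,w)}=4^\ell.$$
This is allowed, as $Q$ is a Gram matrix of nonnegative vectors with diagonal $N/\omega\le1$. We call $\ell$ the *level* of the cloud $(\ell,w)$.

There are $T=|\Omega|\sum_\ell16^\ell$ types. As $k=O(\log L)$, we have $\log T\le6L$ for large $N$. Create $T^2$ tasks of each type and $m=3^kT^2$ machines. The construction takes polynomial time.

*The yes-case.* For $a\in\mathbb Z_3^k$, let $\Omega_a=\{w:w_i\in I_{a_i}\text{ for all }i\}$. These sets partition $\Omega$, and each contains exactly one sequence over every walk. Assign $T^2$ machines to each $a$. Each of them receives one task of every type in the clouds $[L]\times\Omega_a$.

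On such a machine, different levels do not interact, because each $I_{a_i}$ is independent. For given $w\in\Omega_a$ and $i$, exactly $\omega/N$ sequences $w'\in\Omega_a$ have $w'_i=w_i$. Thus $\Gamma_{(\ell,w)}=1$, and $OPT\le2$.

*The no-case.* Take an allocation of cost $R$. We show that $R\ge c_0L$ for an absolute constant $c_0>0$, which proves the proposition. We may assume $R\le L$.

**Step 1: one machine.** The *mass* of level $\ell$ on a machine is $\mu_\ell=\omega^{-1}\sum_wx_{(\ell,w)}$. For each level, the masses sum to $m$ over all machines. Fix a machine with $\sum_\ell\mu_\ell\ge L$. Call a level *heavy* if $\mu_\ell\ge1/2$. The heavy levels have total mass at least $L/2$.

For a heavy level, $\pi_\ell(w)=x_{(\ell,w)}/(\omega\mu_\ell)$ is a probability distribution on $\Omega$. Since $x_{(\ell,w)}\le R\le L$,
$$\pi_\ell(w)\le 2L\cdot3^k/|\Omega|.\tag{3}$$

Let $\hat H$ consist of $k$ disjoint copies of $H$, on the vertex set $[k]\times V$. It has $\hat N=3kN$ vertices, and we denote its adjacency matrix by $\hat A$. Let $f_\ell$ be the distribution of $(i,w_i)$, where $i\in[k]$ is uniform and $w$ is drawn independently from $\pi_\ell$.

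Every cloud present on the machine has $\Gamma\le R$. Averaging (1) over $\pi_\ell$ gives
$$R\ge\frac{\hat N}{3}\sum_{\ell'\text{ heavy}}4^{\ell'-\ell}\mu_{\ell'}\sum_{i,u,v}f_\ell(i,u)\,f_{\ell'}(i,v)\,P_{(\ell,u),(\ell',v)}.$$
All terms are nonnegative, and $\|f_\ell\|^2\ge1/\hat N$. Keeping one value of $\ell'$ at a time, we obtain, for heavy levels,
$$\mu_\ell\le3R,\qquad\text{and}\qquad\mu_{\ell'}\cdot\hat Nf_\ell^\top\hat Af_{\ell'}\le42R\cdot2^{\ell-\ell'}\quad\text{if }\ell<\ell'.\tag{4}$$

**Step 2: each heavy level covers almost a third of $\hat H$.** Define $\tau>0$ by $\eta^\tau=1-\eta$. For a heavy level, let $S_\ell=\{z:f_\ell(z)\ge\tau/\hat N\}$ and $\sigma=|S_\ell|/\hat N$. We claim that $\sigma\ge1/3-3\eta$.

Put $g_i(v)=1$ if $(i,v)\in S_\ell$, and $g_i(v)=\eta$ otherwise. Let $g(w)=\prod_ig_i(w_i)$. The complement of $S_\ell$ has $f_\ell$-measure at most $\tau$. So, under $\pi_\ell$, the expected number of factors equal to $\eta$ is at most $\tau k$. By Jensen's inequality,
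$$\mathbb E_{\pi_\ell}\,g\ge\eta^{\tau k}=(1-\eta)^k.\tag{5}$$

Under the uniform distribution on $\Omega$, the sequence $w$ is a Markov chain with uniform start. By (F2), its transition matrix $M$ is within $\eta$, in operator norm, of the matrix with all entries $1/|V|$. Let $\bar g_i$ be the mean of $g_i$ over $V$, and let $G_i=\operatorname{diag}(\sqrt{g_i})$. Then
$$\|G_iMG_{i+1}\|\le\sqrt{\bar g_i\bar g_{i+1}}+\eta\le\sqrt{(\bar g_i+\eta)(\bar g_{i+1}+\eta)}.$$
Also $\|\sqrt{g_i}\|^2=|V|\bar g_i$. Therefore
$$\mathbb E_{\rm unif}\,g=\frac1{|V|}\sqrt{g_1}^{\,\top}\Big(\prod_{i=1}^{k-1}G_iMG_{i+1}\Big)\sqrt{g_k}\le\prod_{i=1}^k(\bar g_i+\eta)\le(\sigma+2\eta)^k.$$
The last step is the AM–GM inequality, as the average of the $\bar g_i$ is at most $\sigma+\eta$.

With (3) and (5), this yields $(1-\eta)^k\le2L(3\sigma+6\eta)^k$. By the choice of $k$,
$$3\sigma+6\eta\ge\frac{1-\eta}{1+2\eta}\ge1-3\eta,$$
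and the claim follows.

**Step 3: among constantly many heavy levels, two interact.** Put $b=\lceil1/\eta\rceil$ and $\delta=\eta\tau^2/b^2$. Take any $b$ heavy levels. Let $Z$ be the set of vertices lying in at least two of their sets $S_\ell$. Then
$$b(1/3-3\eta)\hat N\le\sum_\ell|S_\ell|\le\hat N+b|Z|,$$
so $|Z|\ge(1/3-4\eta)\hat N$.

Deleting one endpoint of every edge inside $Z$ leaves an independent set of $\hat H$. By (2), $Z$ therefore spans at least $\eta\hat N$ edges. Each of these edges joins $S_\ell$ to $S_{\ell'}$ for two *distinct* chosen levels. Some pair of levels accounts for at least $\eta\hat N/b^2$ edges, and for this pair
$$\hat Nf_\ell^\top\hat Af_{\ell'}\ge\delta.\tag{6}$$

**Step 4: summing the masses.** Scan the heavy levels in increasing order. Select a level $\ell'$ unless
$$\mu_{\ell'}\le(42R/\delta)\,2^{\ell-\ell'}$$
for some previously selected level $\ell$. In that case, charge $\ell'$ to one such $\ell$.

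By (4), no two selected levels satisfy (6). By Step 3, fewer than $b$ levels are selected. Each has mass at most $3R$. The levels charged to it have total mass at most $42R/\delta$, by a geometric sum. Hence
$$L/2\le b\,(3+42/\delta)\,R.$$
Since $b$ and $\delta$ are absolute constants, the proof is complete. $\square$

## 4 Approximation for Any Number of Types

We now match both lower bounds. The matrix $\alpha$ is fully compatible, but it need not be symmetric. For tasks $i,j$, put $a_{ij}=\bar\alpha_{t_i,t_j}$. There are unit vectors $v_i\in\mathbb R^d$ with $a_{ij}=\langle v_i,v_j\rangle$, so $0\le a_{ij}\le1$. These vectors appear only in the analysis. For $U\subseteq J$, define
$$s(U)=\sum_{j\in U}p_jv_j,\qquad\deg_U(i)=\sum_{j\in U}p_ja_{ij}=\langle v_i,s(U)\rangle.$$
Let $\Lambda=m\cdot OPT$.

### 4.1 Lower bounds on the optimum

**Proposition 4.** *If $\alpha$ is fully compatible, then $\|s(U)\|^2\le\Lambda\,p(U)$ for every $U\subseteq J$, and $W\le d\Lambda$.*

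*Proof.* Fix an optimal allocation. If all tasks of a set $S$ share a machine, then
$$\|s(S)\|^2=\sum_{i\in S}p_i\sum_{j\in S}p_j\alpha_{t_j,t_i}\le OPT\cdot p(S).$$
Split $U$ into its parts $S_1,\dots,S_m$ on the machines. By Cauchy–Schwarz, $\|s(U)\|^2\le m\sum_r\|s(S_r)\|^2\le\Lambda\,p(U)$.

Next, let $S$ be the set of tasks of one machine, and let $X=\sum_{j\in S}p_jv_jv_j^\top$. As $a_{ij}^2\le a_{ij}$,
$$p(S)^2=(\operatorname{tr}X)^2\le d\operatorname{tr}X^2=d\sum_{i,j\in S}p_ip_ja_{ij}^2\le d\cdot OPT\cdot p(S).$$
So every machine has load at most $d\cdot OPT$. $\square$

### 4.2 Peeling and balancing

The algorithm splits the tasks into layers of small degree. Each layer gets its own group of machines, on which it is balanced by the local search of Lovász [8].

> **Algorithm PeelBalance**$(g)$, for an integer $1\le g\le m$.
>
> 1. For a threshold $D$, define $U_0=J$ and $U_{r+1}=\{i\in U_r:\deg_{U_r}(i)>D\}$. Find the least positive integer $D$ with $U_g=\emptyset$.
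> 2. Reserve $h=\lfloor m/g\rfloor$ machines for each layer $U_r\setminus U_{r+1}$, $0\le r<g$. Place its tasks on them arbitrarily.
> 3. Put $\tilde p_j=\max\{p_j,\,p_{\max}/n\}$. The *interference* on task $i$ at a machine is $\sum\tilde p_ja_{ij}$, taken over the tasks $j\ne i$ on that machine.
> 4. While a task can lower its interference by more than $p_{\max}$ by moving within its group, move it.

**Proposition 5.** *On fully compatible matrices, PeelBalance$(g)$ runs in polynomial time and has approximation ratio at most $4g\,d^{1/(2g)}+8$.*

*Proof.* By induction on $r$, increasing $D$ can only shrink $U_r$. Also, $D=W$ gives $U_1=\emptyset$. So line 1 can be done by binary search.

For line 4, consider the sum of $\tilde p_i\tilde p_ja_{ij}$ over unordered pairs of colocated tasks. It lies between 0 and $n^2p_{\max}^2$, and each move lowers it by more than $p_{\max}^2/n$. Thus there are at most $n^3$ moves.

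Let $\theta=d^{1/(2g)}$. We show that every $D\ge\theta\Lambda$ gives $U_g=\emptyset$. By Proposition 4,
$$D\,p(U_{r+1})\le\sum_{i\in U_{r+1}}p_i\deg_{U_r}(i)=\langle s(U_{r+1}),s(U_r)\rangle\le\Lambda\sqrt{p(U_{r+1})\,p(U_r)}.$$
Hence
$$p(U_{r+1})\le(\Lambda/D)^2\,p(U_r).\tag{7}$$
Since $p(U_0)\le d\Lambda=\theta^{2g}\Lambda$, we get $p(U_{g-1})\le\theta^2\Lambda$. Every task $i$ then satisfies
$$\deg_{U_{g-1}}(i)\le\|s(U_{g-1})\|\le\theta\Lambda\le D.$$
So $U_g=\emptyset$, and the algorithm chooses $D\le\theta\Lambda+1$.

A task has degree at most $D$ in its own layer. Its interferences at the $h$ machines of its group therefore sum to at most $D+p_{\max}$. When the algorithm stops, its interference is at most $(D+p_{\max})/h+p_{\max}$. We add its own size and use $\alpha_{t_j,t_i}\le2a_{ij}$ and $h\ge\max\{1,m/(2g)\}$. This gives
$$c_i\le2\,(D/h+3p_{\max})\le(4g\theta+8)\,OPT.\qquad\square$$

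**Corollary 1.** *The following can be achieved in polynomial time.*

*(a) For fully compatible $\alpha$, ratio $4m\,d^{1/(2m)}+8$; and ratio $4\log d+16$ if $m>\log_4d$.*

*(b) For fully compatible $\alpha$ and an integer $1\le g<m$, cost at most $(8g+16)\,OPT$ for all tasks outside a set of total size at most $4^{-g}W$.*

*(c) For any $\alpha$, ratio $(1+\lambda)(4\log T+16)$, if $m>\log_4T$ and $\bar\alpha+\lambda I$ is PSD for a given rational $\lambda\ge0$.*

*Proof.* For (a), take $g=m$ or $g=1+\lfloor\log_4d\rfloor$.

For (b), take the least positive integer $D$ with $p(U_g)\le4^{-g}W$. By (7), $D\le2\Lambda+1$. Use $g+1$ groups, the last one for $U_g$. The final estimate of Proposition 5 applies to the other layers, with $\theta=2$ and $g+1$ groups.

For (c), apply (a) to $(\alpha+\lambda I)/(1+\lambda)$. Replacing $\alpha$ by $\alpha+\lambda I$ multiplies each cost by a factor between 1 and $1+\lambda$. $\square$

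Part (b) shows that the logarithmic loss of Proposition 3 comes from a small part of the load. Part (c) shows that small negative eigenvalues, as may arise from measurement, weaken the bound $4\log T+16$ only slightly.

## 5 Beyond the Tipping Point

Suppose that a type is a tuple of attributes, and that each attribute contributes a factor to the coefficient. The matrix $\alpha$ is then a Kronecker product. Products of symmetric PSD matrices are PSD, so Section 4 applies to them. We show that the powers of any other positive symmetric matrix are polynomially hard.

Throughout this section, $B$ is a fixed symmetric $q\times q$ matrix with positive rational entries and unit diagonal, and $B$ is **not** PSD. Constants may depend on $B$. The types of $B$ may well be pairwise compatible: an example is $q=3$, $B_{12}=B_{23}=0.9$ and $B_{13}=0.1$.

We first find two sets of types that behave exactly like two incompatible types.

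**Proposition 6.** *There are an integer $r$, nonempty sets $X_0,X_1\subseteq[q]^r$ of equal size, and numbers $\beta>0$ and $\gamma>1$ with the following property. For $e,e'\in\{0,1\}$ and $s\in X_e$, the sum $\sum_{t\in X_{e'}}(B^{\otimes r})_{s,t}$ equals $\beta$ if $e=e'$, and $\beta\gamma$ otherwise.*

*Proof.* By Proposition 1, some mixtures $x,y$ satisfy
$$\rho=\frac{(x^\top By)^2}{(x^\top Bx)(y^\top By)}>1.$$
Partition $[q]^h$ into orbits under permutations of the coordinates. There are at most $(h+1)^q$ orbits. On each orbit $Y$, the vectors $x^{\otimes h}$ and $y^{\otimes h}$ take constant values $x_Y$ and $y_Y$. Let $F(Y,Z)$ be the sum of the entries of $B^{\otimes h}$ over $Y\times Z$.

We have $(x^\top By)^h=\sum_{Y,Z}x_Yy_ZF(Y,Z)$. So some orbits $Y,Z$ satisfy
$$x_Yy_ZF(Y,Z)\ge(x^\top By)^h/(h+1)^{2q}.$$
By nonnegativity, $x_Y^2F(Y,Y)\le(x^\top Bx)^h$ and $y_Z^2F(Z,Z)\le(y^\top By)^h$. Thus, for large $h$,
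$$\gamma:=\frac{F(Y,Z)^2}{F(Y,Y)F(Z,Z)}\ge\frac{\rho^h}{(h+1)^{4q}}>1.$$
By symmetry, each block of $B^{\otimes h}$ between two orbits has equal row sums. So we can take $r=2h$, $X_0=Y\times Z$, $X_1=Z\times Y$ and $\beta=F(Y,Y)F(Z,Z)/(|Y||Z|)$. $\square$

Let $\alpha=B^{\otimes rk}$, and let $\operatorname{dist}$ denote Hamming distance. For $z\in\{0,1\}^k$, put $X_z=X_{z_1}\times\dots\times X_{z_k}$. Then
$$\sum_{t\in X_{z'}}\alpha_{s,t}=\beta^k\gamma^{\operatorname{dist}(z,z')}\qquad\text{for every }s\in X_z.\tag{8}$$
An allocation may split these sets among the machines. The next proposition shows that this gains little.

**Proposition 7.** *There is a constant $K$ such that the following holds for $k\ge K\ln m$. If $S\subseteq X_z$ and $S'\subseteq X_{z'}$ each contain at least a $1/m$ fraction of their set, then some $s\in S$ satisfies*
$$\sum_{t\in S'}\alpha_{s,t}\ge\beta^k\gamma^{\operatorname{dist}(z,z')-k/80}.$$

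*Proof.* View a type as a word of $k$ letters from $[q]^r$. Let $\xi=|X_0|$, and let $\psi$ be the ratio of the largest to the smallest entry of $B^{\otimes r}$. Choose $\theta\in(0,1)$ with $(1+\xi\psi\theta)^2\le\gamma^{1/160}$. Then choose $K$ with $\theta^{\sqrt{2/K}}\ge\gamma^{-1/160}$. We bound from both sides the sum
$$\Sigma=\sum_{s\in X_z,\ t\in X_{z'}}\alpha_{s,t}\,\theta^{\operatorname{dist}(s,S)+\operatorname{dist}(t,S')}.$$

For the upper bound, charge each pair $(s,t)$ to a nearest pair $(s',t')\in S\times S'$. Changing one letter changes a coefficient by a factor of at most $\psi$. Moreover, $\sum_{s\in X_z}(\psi\theta)^{\operatorname{dist}(s,s')}\le(1+\xi\psi\theta)^k$, and likewise for $t$. Hence
$$\Sigma\le\gamma^{k/160}\sum_{s'\in S,\ t'\in S'}\alpha_{s',t'}.$$

For the lower bound, draw $(s,t)\in X_z\times X_{z'}$ with probability proportional to $\alpha_{s,t}$. By (8) and symmetry, both marginals are uniform. McDiarmid's inequality [9] states that a 1-Lipschitz function $f$ of $k$ independent letters satisfies $\Pr[f\le\mathbb Ef-u]\le e^{-2u^2/k}$. Take $f=\operatorname{dist}(\cdot,S)$ and $u=\mathbb Ef$. As $\Pr[f=0]\ge1/m$, we get
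$$\mathbb E\operatorname{dist}(s,S)\le\sqrt{(k\ln m)/2}.$$
The same bound holds for $t$ and $S'$. By Jensen's inequality,
$$\Sigma\ge\xi^k\beta^k\gamma^{\operatorname{dist}(z,z')}\,\theta^{\sqrt{2k\ln m}}\ge\xi^k\beta^k\gamma^{\operatorname{dist}(z,z')-k/160}.$$
Combine the two bounds and divide by $|S|\le\xi^k$. $\square$

**Proposition 8.** *Let $B$ be a symmetric coefficient matrix with positive entries that is not PSD. There is $\varepsilon>0$, depending only on $B$, such that MSE with unit tasks and $\alpha$ a Kronecker power of $B$ is NP-hard to approximate within $T^\varepsilon$. This holds for each fixed $m\ge3$, and also on instances with $m\ge\log T$.*

*Proof.* Let $G$ have maximum degree 4 and $N$ vertices, with $N$ large. Take any $m$ with $3\le m\le N$. Add $m-3$ universal vertices to obtain a graph $H$, which is $m$-colorable if and only if $G$ is 3-colorable. Let $\ell=\lceil C\ln N\rceil$ for a sufficiently large constant $C$, and let $k=8\ell$.

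Construct $5N$ binary codewords of length $\ell$ with all pairwise distances between $39\ell/80$ and $41\ell/80$. By Hoeffding's inequality, each chosen word excludes at most a fraction $2e^{-\ell/3200}$ of all words. So a greedy search succeeds, in time $2^{O(\ell)}=N^{O(1)}$. Give a distinct codeword to each edge of $G$ and to each vertex of $H$, and keep one spare codeword. Color the edges of $G$ properly with 7 colors, greedily.

Each vertex $v$ of $H$ gets a word $z(v)\in\{0,1\}^k$ made of eight blocks.

- Let $j\le7$. If $v$ lies on an edge of $G$ of color $j$, block $j$ is the codeword of this edge for one endpoint, and its complement for the other. Otherwise, block $j$ is the codeword of $v$.
- Block 8 is the spare codeword if $v\in V(G)$, and the codeword of $v$ otherwise.

Complementing a codeword preserves the allowed range of distances. Nonadjacent vertices both lie in $G$, so their words are at distance at most $7\cdot41\ell/80\le3.6\ell$. For an edge of $G$, the distance is at least $\ell+6\cdot39\ell/80\ge3.9\ell$. For an edge at a universal vertex, it is at least $8\cdot39\ell/80=3.9\ell$.

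Let $\alpha=B^{\otimes rk}$, so that $T=q^{8r\ell}=N^{O(1)}$. For each vertex $v$ of $H$, create one task of every type in $X_{z(v)}$.

If $H$ is $m$-colorable, allocate the tasks by color. A color class has at most $N$ vertices, so (8) gives $OPT\le N\beta^k\gamma^{3.6\ell}$.

Otherwise, in every allocation, some machine holds at least a $1/m$ fraction of the tasks of each of two adjacent vertices. Proposition 7 gives $OPT\ge\beta^k\gamma^{3.8\ell}$.

For large $C$, the ratio of these bounds exceeds $\gamma^{0.1\ell}=T^\varepsilon$, where $\varepsilon=\ln\gamma/(80r\ln q)$. We may keep $m$ fixed, or take $m=N\ge\log T$. $\square$

Corollary 1(a) and Proposition 8 give the dichotomy.

**Corollary 2.** *Let $\mathcal C$ be a class of symmetric coefficient matrices with positive entries, closed under Kronecker products. Consider MSE with $\alpha\in\mathcal C$ and $m\ge\log T$. If all matrices in $\mathcal C$ are PSD, there is a polynomial-time $(4\log T+16)$-approximation. Otherwise, ratio $T^\varepsilon$ is NP-hard for some $\varepsilon>0$.*

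## 6 Related Work

*The side-effects model.* Pascual and Rzadca introduced the model with a min-sum objective [1]. They studied the egalitarian objective in [2] and in its journal version [10]. The inapproximability proof in [2] uses symmetric coefficients above 1, so its matrices are not PSD. The three matrices labeled compatible in the experiments of [2] are fully compatible.

*Improper coloring.* With unit tasks, MSE is a threshold version of weighted improper coloring [11,12]. Our balancing step is Lovász's argument [8] with weights. The first bound of Proposition 4 is in the spirit of Hoffman-type spectral bounds; see [13] for their use in improper coloring.

*Wireless scheduling.* Link scheduling also has additive interference, and for arbitrary gain matrices it is as hard as graph coloring [14]. Logarithmic schedules obtained by repeatedly serving links of low interference appear in [15,16], where the lower bounds on the optimum come from a metric. Our peeling follows this idea. Semidefiniteness replaces the metric, and yields both the dependence on the rank and the exponent $1/(2m)$.

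*Vector scheduling.* In vector scheduling [17], the objective is the largest load of any resource. In MSE with a resource matrix, each task weighs the resource loads by its own usage. The cost of a machine thus depends on which tasks it holds, and not only on its load vector.

*Proof techniques.* Gap amplification by expander walks, and the operator estimate in Step 2 of Proposition 3, are standard [18,19]. Finding two interacting levels among many resembles the multilayered PCP of [20]. Geometrically scaled levels are used in the hardness of unique coverage [21]. Proposition 7 is a weighted form of the blowing-up argument [22], and codes have been used before to embed hard clustering instances in logarithmic dimension [23].

## 7 Conclusion

Many types can be handled when their mixtures are compatible. Unless P = NP, the best polynomial-time ratio for fully compatible matrices is $\Theta(\log T)$ on instances with $m\ge\log T$, and the best exponent of $T$ is $1/(2m)$ for each fixed $m\ge3$. For positive symmetric classes closed under products, a single matrix that is not fully compatible already causes polynomial hardness.

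Several cases remain open. We have no matching lower bound for $m=2$. The dichotomy does not cover zero or asymmetric coefficients, and its hard instances have fewer machines than types. A classification for $m\gg T$ would have to include further easy classes, such as matrices with all entries at least 1, for which dedicated machines suffice.
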